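\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathbb{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\J}{\mathcal{J}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]

\begin{document}

\title{A cryptographic lower bound for solving the Schr\"odinger bridge problem via efficient continuous normalizing flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jing, Li and Zhang proposed to solve the Schr\"odinger bridge problem (SBP) with a continuous normalizing flow (CNF), and proved that their penalized functional $\Gamma$-converges to the SBP. We study this functional over efficient flows, meaning flows that can be evaluated and inverted by circuits of size polynomial in the dimension $d$. Assume that there are one-way functions secure against such circuits. For every $q>1$ we construct smooth positive data densities on $\R^d$, themselves generated by an efficient CNF, for which the best value attainable by efficient CNFs has exact order $d^q$ as $d\to\infty$, whatever the penalty weight. The value of the SBP is $O(d)$ for the standard normal target, and tends to zero for a normal target of suitable variance. Thus, in the worst case, efficient CNFs do not approximate the SBP within any fixed polynomial error. On these examples they improve by at most a constant factor on a change of speed of the flow that generated the data. The proof shows that an efficiently invertible map which lowers the Fisher information while moving points only slightly must find collisions of a hash function.
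\end{abstract}

{\small\noindent\textbf{\textit{Keywords:}} Schr\"odinger bridge; continuous normalizing flows; Fisher information; one-way functions

\noindent\textbf{\textit{Mathematics Subject Classification:}} 49Q22; 68T07; 68Q17}

\section{Introduction}\label{sec:intro}

A generative model transports one probability distribution to another. Among all stochastic transports, the Schr\"odinger bridge problem (SBP) selects the one closest to Brownian motion in relative entropy \cite{leonard}. Given densities $\rho_0,\rho_1$ on $\R^d$, a noise level $\sigma>0$ and a horizon $T>0$, its control formulation \cite{daipra} reads
\begin{equation}\label{eq:SBP}
\begin{array}{ll}
V=\inf\limits_{\mu,u} & \displaystyle\frac12\int_0^T\!\!\int_{\R^d}|u|^2\mu_t\,dz\,dt,\\[8pt]
\text{s.t.} & \partial_t\mu+\nabla\cdot(\mu u)=\sigma^2\Delta\mu,\qquad \mu_0=\rho_0,\quad \mu_T=\rho_1 .
\end{array}
\end{equation}

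Jing, Li and Zhang \cite{JLZ} approach \eqref{eq:SBP} through a continuous normalizing flow (CNF) \cite{chen}. Their unknown is the hypothetical velocity field $f=u-\sigma^2\nabla\log\mu$, that is, the velocity of the probability flow \cite{songsde}; see \cite{ZOL} for a related method in mean field control. If $Z_t$ is the flow of $f$ and $\mu_t=(Z_t)_\#\rho_0$, the functional to be minimized is
\begin{equation}\label{eq:F}
F_\alpha(f)=\frac12\int_0^T\!\!\int_{\R^d}|f+\sigma^2\nabla\log\mu_t|^2\mu_t\,dz\,dt+\alpha\,\KL[\mu_T\|\rho_1].
\end{equation}
They prove, on bounded domains, that the relaxed problem $\Gamma$-converges to the SBP as $\alpha\to\infty$. The same relaxation was studied by Garg, Zhang and Zhou \cite{garg}. Rates in $\alpha$ have since been obtained for related relaxations, under further assumptions \cite{MTX,BDH}. These convergence results place no limit on the computational cost of the minimizer. The purpose of a CNF is to reach high dimensions, so one would like to know what remains true when the flow has to be computable in polynomial time.

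Several limitations of flows and diffusions are known. Cornish et al.\ \cite{cornish} and Koehler, Mehta and Risteski \cite{KMR} bound the conditioning or the depth that a normalizing flow needs in order to fit a distribution. Scores can be cryptographically hard to learn \cite{mjsong}, and diffusion samplers obey query lower bounds \cite{xunprice}. Gupta et al.\ \cite{gupta} derive the hardness of posterior sampling from one-way functions. Closest to our question, Ghio et al.\ \cite{ghio} and Montanari and Vu \cite{MV} give evidence that a distribution can be easy to sample while its denoising problem is hard. This concerns one prescribed path of densities. In \eqref{eq:F} the flow chooses its own path, and it might avoid the hard densities at a modest extra cost. We know of no earlier lower bound on that cost.

In this work we show that the extra cost can be an arbitrarily large power of the dimension. We call a flow \emph{tractable} if it can be evaluated and inverted, to polynomial accuracy on most of the data, by circuits of polynomial size. We assume that one-way functions secure against such circuits exist. For fixed $\sigma,T>0$ and $q>1$, we construct smooth positive densities $\rho_0$ with the following properties as $d\to\infty$ (Proposition \ref{prop:bridge} and Theorem \ref{thm:main}).
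\begin{itemize}
\item The bridge is cheap. For the standard normal target, $V=O(d)$. For $\rho_1=\mathcal N(0,(1+2\sigma^2T)I)$ one has $V=O(d^{-2})$, and the zero control reaches $\rho_1$ up to a KL divergence of $e^{-d}$.
\item Every tractable flow has $F_\alpha(f)\ge10^{-8}\sigma^2d^q$, for all $\alpha\ge0$. The bound is independent of the architecture and of the training procedure, and the flow may be designed with full knowledge of $\rho_0$.
\item The order $d^q$ is attained. A tractable flow carries $\rho_0$ exactly to $\rho_1$ with $F_\alpha(f)=O(d^q)$. Fitting the data is therefore not the difficulty.
\end{itemize}

To construct the data we divide space into tiny cells and store a hash of the cell in a few coordinates, on a coarser scale. Brownian motion merges nearby cells almost at once. A flow of low cost must likewise lower the Fisher information before it has moved points far enough to disturb the stored hash. Now run such a flow forward, add a little noise, and run it backward. The result is again a typical data point, in a different cell and with the same stored hash. It is a collision.

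The construction uses several earlier ideas. Storing bits in the phase of a modulated Gaussian, where smoothing erases them, is taken from \cite{gupta}. The hash functions are those of Naor and Yung \cite{NY} and Rompel \cite{rompel}, and the view that their preimages carry entropy which efficient algorithms cannot access is developed in \cite{HRVW}. The squared-sine profile of our cells appears in \cite{KORW}, and the estimate that moves a point out of its cell uses Nash's Fourier splitting \cite{nash}. The new step is the reduction from collision finding to the lowering of Fisher information, which yields the sharp bound on the control cost.

Section \ref{sec:prelim} collects definitions and tools. The data are constructed in Section \ref{sec:data}. Section \ref{sec:upper} gives the upper bounds, and Section \ref{sec:lower} proves the lower bound and the main theorem. Section \ref{sec:dis} discusses the scope of the result. Two standard proofs are placed in Appendix \ref{app}.

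\section{Preliminaries}\label{sec:prelim}

We fix $\sigma,T,\beta>0$ and $q>1$, and take $\rho_1=\mathcal N(0,\beta I)$. Like the algorithm of \cite{JLZ}, we work on $\R^d$. All objects are sequences indexed by $d$, which is taken sufficiently large. Constants $C$ depend only on $\sigma,T,\beta,q$. The standard normal density in any dimension is denoted by $\gamma$.

\subsection{Continuous normalizing flows}

A velocity field $f:\R^d\times[0,T]\to\R^d$ is \emph{admissible} if $f,\nabla f,\nabla^2f$ are continuous except at finitely many times, and $f(0,\cdot),\nabla f,\nabla^2f$ are bounded. A probability density $\mu$ is \emph{admissible} if it is positive and $C^1$, has a finite second moment, and $\nabla\log\mu$ grows at most linearly. These bounds may depend on $d$ in any way. The flow maps $Z_t$ of an admissible field and their inverses have bounded first and second derivatives, so they preserve admissible densities. For $\mu_t=(Z_t)_\#\mu$ we define the control and its cost by
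\begin{equation}\label{eq:J}
u_t=f(\cdot,t)+\sigma^2\nabla\log\mu_t,\qquad
\J(f,\mu)=\frac12\int_0^T\|u_t\|_{L^2(\mu_t)}^2\,dt .
\end{equation}
The first term of \eqref{eq:F} is $\J(f,\rho_0)$.

A Boolean circuit acts on $z\in\R^d$ by reading the binary digits of $\lfloor2^jz_i\rfloor \bmod 2^{2j}$, $1\le i\le d$, for some $j$, and returning a vector in fixed-point notation. Its size includes its inputs and outputs.

\begin{definition}\label{def:tractable}
An admissible field $f$ is \emph{tractable} for $\rho_0$ if for every $r>0$ there is a polynomial $P$ with the following property. For all large $d$ and all $t$, there are circuits $\mathsf A,\mathsf B$ of size at most $P(d)$ such that
\begin{equation}\label{eq:circuits}
|\mathsf A(z)-Z_t(z)|\le d^{-r},\qquad |\mathsf B(Z_t(z))-z|\le d^{-r}
\end{equation}
on a set of $\rho_0$-measure at least $1-d^{-r}$.
\end{definition}

The definition asks only that the ODE can be solved forward and backward in polynomial time. The next proposition, proved in Appendix \ref{app}, gives a sufficient condition.

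\begin{proposition}\label{prop:networks}
Suppose that $\rho_0(|z|>2\sqrt d)$ decays faster than every power of $d$. Let $f$ be admissible, and let $R,S\ge1$ be polynomials in $d$ such that:
\begin{itemize}
\item trajectories starting in $\{|z|\le2\sqrt d\}$ stay in $[-R,R]^d$;
\item on the box $[-R-3,R+3]^d\times[0,T]$, $f$ can be evaluated to $j$ digits by circuits of size polynomial in $d$ and $j$;
\item $f$ extends holomorphically, with components bounded by $S$, to all complex points within distance $1/S$ of this box in the maximum norm.
\end{itemize}
Then $f$ is tractable.
\end{proposition}

This covers networks of the type used in \cite{JLZ}: tanh networks of fixed depth, with sigmoid gates and trigonometric time embeddings, of any polynomial width and with polynomially bounded weights. Indeed, their output is polynomially bounded. On a box of polynomial size each layer enlarges imaginary parts by at most a polynomial factor, so the poles of the activations are avoided when $S$ is a large enough polynomial.

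\subsection{One-way functions and hashing}

A polynomial-time function on bit strings is \emph{one-way} if, given its value at a uniformly random string of length $s$, every family of polynomial-size circuits finds a preimage with probability decaying faster than every power of $s$. The existence of such a function is our only unproved assumption. We use it through the following consequence of \cite{NY,rompel}, derived in Appendix \ref{app}.

\begin{proposition}\label{prop:hash}
If one-way functions exist, then for large $n$ there are maps
\[
h=h_n:\{\pm1\}^n\times\{0,1\}^{n^5}\to\{\pm1\}^{n^2},
\]
computable by circuits of polynomial size, with the following properties.
\begin{itemize}
\item[(a)] $h$ takes at most $2^n$ values, and distinct values differ in at least $n^2/4$ coordinates.
\item[(b)] For any strings $c_n\in\{0,1\}^{n^5}$ and any polynomial-size circuits $\mathsf D_n$, a uniformly random key $k\in\{\pm1\}^n$ satisfies
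\[
\Prob\big[\mathsf D_n(k)\ne c_n,\ h(k,\mathsf D_n(k))=h(k,c_n)\big]\longrightarrow0 .
\]
\end{itemize}
\end{proposition}

\subsection{Entropy and Fisher information}

Write $H(\mu)=\int\mu\log\mu$ and $I(\mu)=\int|\nabla\log\mu|^2\mu$. An admissible density satisfies
\begin{equation}\label{eq:stam}
-\frac d2\log\Big(\frac{2\pi e}{d}\int|z|^2\mu\Big)\le H(\mu)\le\frac d2\log\frac{I(\mu)}{2\pi ed}.
\end{equation}
These are the extremal property of the Gaussian and Stam's inequality; see \cite{DCT}. We also use Pinsker's inequality $2\TV(\mu,\nu)^2\le\KL[\mu\|\nu]$, where $\TV(\mu,\nu)=\frac12\int|\mu-\nu|$.

\section{Construction of the data distribution}\label{sec:data}

Set
\[
n=\lfloor d^{1/4}\rfloor,\qquad N=n^2,\qquad m=d-n-N,
\]
and write $z=(a,x,y)\in\R^n\times\R^m\times\R^N$. The three blocks will hold the key, the input and the output of the function $h$ of Proposition \ref{prop:hash}. Let $\ell$ be the power of two with $\frac12d^{-q-1/2}<\ell\le d^{-q-1/2}$, and put
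\[
\omega=2\pi/\ell,\qquad \theta=dn,\qquad \kappa=1-d^{-2}.
\]
Our building blocks are the densities
\[
p_{\omega,b}(r)=\gamma(r)(1+b\sin\omega r),\qquad r\in\R,\quad |b|<1,
\]
and the densities $p_{\theta,b}$ defined in the same way. Since the sine is odd, they have mass one and give $|r|$ the same law as $\gamma$ does.

The function $1+\sin\omega r$ vanishes on $\Lambda=\ell(\mathbb Z-\frac14)$. A \emph{cell} is a set of points $z$ on which all the indices $\lfloor x_i/\ell+\frac14\rfloor$, $1\le i\le m$, have prescribed values. Let $c(x)$ be the binary list of these indices modulo $1/\ell$. It has $m\log_2(1/\ell)\le n^5$ bits, and we pad it with zeros to length $n^5$.

Fix a smooth, efficiently computable $\phi:\R\to[0,1]$ that vanishes on $(-\infty,\frac12]$ and equals one on $[1,\infty)$. Define
\[
\chi(a,x)=\prod_{j=1}^n\phi(d|a_j|)\prod_{i=1}^m\phi\Big(\frac d\ell\dist(x_i,\Lambda)\Big),\qquad
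b(a,x)=\tfrac12\,\chi(a,x)\,h(\sgn a,c(x)).
\]
The map $b$ is smooth, because $\chi$ vanishes near the jumps of $\sgn a$ and $c(x)$. The data density is
\begin{equation}\label{eq:data}
\rho_0(a,x,y)=\gamma(a)\prod_{i=1}^m p_{\omega,\kappa}(x_i)\prod_{j=1}^N p_{\theta,b_j(a,x)}(y_j).
\end{equation}
It is smooth and admissible, and it and its score can be computed with one evaluation of $h$. Under $\rho_0$, $|z|^2$ has the chi-squared law with $d$ degrees of freedom.

We will use the following elementary fact: the integral against $\gamma$ of a nonnegative function on $\R$ with period at most one is at most twice its mean over a period. If $\dist(r,\Lambda)<\ell/d$, then $1+\kappa\sin\omega r\le d^{-2}+\frac12(2\pi/d)^2$. Therefore
\begin{equation}\label{eq:walls}
\rho_0\big(\dist(x_i,\Lambda)<\ell/d\big)\le Cd^{-3},\qquad \rho_0\big(|a_j|<1/d\big)\le1/d .
\end{equation}

Let $G$ be the set of points $z=(a,x,y)$ that satisfy two conditions. First, $|a_j|\ge1/d$ and $\dist(x_i,\Lambda)\ge\ell/d$ for all $i,j$, so that $\chi=1$. Second, with $v=h(\sgn a,c(x))$,
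\begin{equation}\label{eq:good}
\sum_{j\in D}v_j\sin\theta y_j\ge\frac{|D|}8,\qquad D=\{j:v_j\ne v'_j\},
\end{equation}
for every value $v'\neq v$ of $h$. The next proposition says that $G$ is typical, and that nearby points of $G$ in different cells give a collision.

\begin{proposition}\label{prop:good}
One has $\rho_0(G)\to1$. If $z,z'\in G$ lie in different cells and $|z-z'|<1/(8d)$, then $\sgn a=\sgn a'=:k$, and
\[
c(x)\ne c(x'),\qquad h(k,c(x))=h(k,c(x')).
\]
\end{proposition}

\begin{proof}
By \eqref{eq:walls}, the first condition fails with probability at most $Cd^{-2}+n/d$. Given $(a,x)$ satisfying it, the variables $v_j\sin\theta y_j\in[-1,1]$ are independent, with mean $\frac14(1-e^{-2\theta^2})\ge\frac15$. By Hoeffding's inequality and Proposition \ref{prop:hash}(a), \eqref{eq:good} fails for some $v'$ with probability at most $2^ne^{-n^2/C}$. Hence $\rho_0(G)\to1$.

The signs of $a$ and $a'$ agree because $|a-a'|<2/d$. Corresponding cell indices differ by at most $1/(8d\ell)+1<1/\ell$, so different indices stay different modulo $1/\ell$. Suppose the hash values $v,v'$ differ on a nonempty set $D$. Adding \eqref{eq:good} for $z$ and for $z'$ gives
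\[
\frac{|D|}4\le\sum_{j\in D}v_j(\sin\theta y_j-\sin\theta y'_j)\le\theta\sqrt{|D|}\,|y-y'|.
\]
Since $|D|\ge n^2/4$, this forces $|y-y'|\ge n/(8\theta)=1/(8d)$, a contradiction.
\end{proof}

\section{Upper bounds on the control cost}\label{sec:upper}

In Section \ref{subsec:flow} we generate the data by a tractable flow and estimate its cost. In Section \ref{subsec:bridge} we estimate the cost when tractability is not required.

\subsection{A tractable flow}\label{subsec:flow}

Any flow that generates the data gives a competitor in \eqref{eq:F} after a change of speed.

\begin{proposition}\label{prop:rescale}
Let $\rho_0$ be any admissible density. Suppose that a tractable field $v$ on the time interval $[0,1]$ carries $\rho_0$ to $\gamma$, and that its marginals $\nu_s$ satisfy
\[
\int_0^1\|v(\cdot,s)\|^2_{L^2(\nu_s)}ds\le L^2,\qquad \int_0^1I(\nu_s)\,ds\le\mathcal I
\]
for some $L,\mathcal I>0$. Then there is a tractable $f$ with $(Z_T)_\#\rho_0=\rho_1$ and
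\begin{equation}\label{eq:naive}
\J(f,\rho_0)\le2\sigma^2L\sqrt{\mathcal I}+2L^2/T+Cd .
\end{equation}
\end{proposition}

\begin{proof}
Let $\tau=\min\{T/2,\,L/(\sigma^2\sqrt{\mathcal I})\}$ and set $f(z,t)=v(z,t/\tau)/\tau$ for $t\le\tau$. This part costs at most $L^2/\tau+\sigma^4\tau\mathcal I\le2\sigma^2L\sqrt{\mathcal I}+2L^2/T$. For $t>\tau$ set $f(z,t)=z\log\beta/(2(T-\tau))$. This dilation carries $\gamma$ to $\rho_1$ at cost at most $Cd$. It preserves tractability: outside a set of exponentially small Gaussian measure, polynomially many digits of a point can be recovered from polynomially many digits of its dilate.
\end{proof}

\begin{proposition}\label{prop:generate}
For the density \eqref{eq:data}, the hypotheses of Proposition \ref{prop:rescale} hold with $L=C/d$ and $\mathcal I=Cd^{2q+2}$.
\end{proposition}

\begin{proof}
Define
\[
g_\omega(r)=\frac1{\gamma(r)}\int_r^\infty\gamma(s)\sin\omega s\,ds,\qquad v_{\omega,b}(r)=\frac{g_\omega(r)}{1+b\sin\omega r}.
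\]
Then $\partial_bp_{\omega,b}+\partial_r(p_{\omega,b}v_{\omega,b})=0$, so the velocity $\dot b\,v_{\omega,b}$ changes the amplitude at rate $\dot b$. The function $g_\omega$ is smooth and even, and for $r\ge0$ it equals $\int_0^\infty e^{-rs-s^2/2}\sin\omega(r+s)\,ds$. Thus its derivatives are bounded, and $|g_\omega|\le2/\omega$ by the second mean value theorem. The same holds with $\theta$ in place of $\omega$.

For $s\in[0,\frac12]$ we keep $(a,x)$ fixed and move each $y_j$ so that its amplitude is $(1-2s)b_j(a,x)$. For $s\in[\frac12,1]$ we move each $x_i$ so that its amplitude is $(2-2s)\kappa$. This defines an admissible field $v$ that carries $\rho_0$ to $\gamma$. In the first stage $|v|^2\le16N/\theta^2=16/d^2$. In the second stage we use
\[
\int v_{\omega,b}^2\,p_{\omega,b}\le\frac4{\omega^2}\int\frac{\gamma(r)\,dr}{1+b\sin\omega r}\le\frac{8}{\omega^2\sqrt{1-b^2}} .
\]
The right side is integrable over $b\in[0,1)$, so this stage contributes at most $Cm\ell^2\le Cd^{-2q}$. This proves the bound on $L$.

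Each $\nu_s$ has the form \eqref{eq:data} with smaller amplitudes $\kappa'$ and $b'_j$. Its score is
\[
-z+\sum_i\nabla\log(1+\kappa'\sin\omega x_i)+\sum_j\nabla\log(1+b'_j\sin\theta y_j).
\]
The first term has squared $L^2(\nu_s)$ norm $d$. The second has squared norm at most $2m\omega^2$, because $\kappa'^2\cos^2\le1-\kappa'^2\sin^2\le2(1+\kappa'\sin)$. The $y$-components of the third contribute at most $N\theta^2\le d^3$. Its $(a,x)$-components vanish in the second stage and have length at most $N|\nabla\chi|$ in the first, when $(a,x)$ still has its initial law. By \eqref{eq:walls},
\[
N^2\int|\nabla\chi|^2\rho_0\le Cd\,\big(nd^2\cdot d^{-1}+m(d/\ell)^2\cdot d^{-3}\big)\le Cd/\ell^2 .
\]
Altogether $I(\nu_s)\le Cd/\ell^2\le Cd^{2q+2}$.

It remains to check tractability. Each coordinate moves by the increasing map that preserves its quantile, taken conditionally on $(a,x)$ in the case of $y_j$. With probability at least $1-d^{-r}$, all quantiles lie in $[d^{-r-2},1-d^{-r-2}]$. Near such points the one-dimensional densities, which lie between $d^{-2}\gamma$ and $2\gamma$, are bounded below by an inverse polynomial. Riemann sums and bisection therefore compute these maps and their inverses to any inverse polynomial accuracy in polynomial time. Finally, $b$ has a polynomial Lipschitz constant and a circuit of polynomial size. To invert the flow, one recovers $x$, then $b(a,x)$, and then $y$.
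\end{proof}

\subsection{The Schr\"odinger bridge}\label{subsec:bridge}

For $\lambda\in\R$, the diffusion
\begin{equation}\label{eq:linear}
dY_t=-\lambda Y_t\,dt+\sqrt2\sigma\,dW_t
\end{equation}
carries $\gamma$ to $\mathcal N(0,\beta_tI)$, where $\dot\beta_t=-2\lambda\beta_t+2\sigma^2$ and $\beta_0=1$. As $\lambda$ ranges over $\R$, $\beta_T$ takes every positive value. We choose $\lambda$ with $\beta_T=\beta$. In particular, $\lambda=0$ when $\beta=1+2\sigma^2T$.

\begin{proposition}\label{prop:bridge}
For the density \eqref{eq:data}, $V\le C(\lambda^2d+d^{-2})$. Moreover, there is an admissible field $f^*$ with control $u=-\lambda z$ such that
\[
F_\alpha(f^*)\le C\lambda^2d+\alpha e^{-d}\qquad\text{for all }\alpha\ge0.
\]
Its spatial derivatives of each fixed positive order are bounded by a polynomial in $d$.
\end{proposition}

\begin{proof}
Let $X_0\sim\rho_0$, let $Y_0\sim\gamma$ be its image under the flow of Proposition \ref{prop:generate}, and let $Y_t$ solve \eqref{eq:linear}. Then $\E|X_0-Y_0|^2\le L^2$. The process $X_t=Y_t+(1-t/T)(X_0-Y_0)$ connects $\rho_0$ to $\rho_1$ with drift $-\lambda Y_t-(X_0-Y_0)/T$. The conditional expectation of this drift given $X_t$ is feasible in \eqref{eq:SBP}, and Jensen's inequality gives the bound on $V$.

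Let $\mu_t^*$ be the law of \eqref{eq:linear} started from $\rho_0$, and let $\psi=\rho_0/\gamma$. By Gaussian conditioning, the density of $\mu^*_t$ with respect to $\mathcal N(0,\beta_tI)$ is
\[
\psi_t(z)=\E\,\psi\big(e^{-\lambda t}z/\beta_t+s_t\zeta\big),\qquad s_t^2=1-e^{-2\lambda t}/\beta_t,\quad\zeta\sim\gamma .
\]
The factors of $\psi$ are at least $d^{-2}$ and have polynomially bounded derivatives. So each derivative of $\psi$ of fixed order is bounded by a polynomial in $d$ times $\psi$, and $\psi_t$ inherits this property. Hence $f^*=-\lambda z-\sigma^2\nabla\log\mu_t^*$ is admissible and has the stated derivative bounds. Its flow has marginals $\mu_t^*$, and $\J(f^*,\rho_0)=\frac12\lambda^2d\int_0^T\beta_t\,dt$.

Now expand the product $\psi$ into at most $2^d$ terms. If a term contains a factor $\sin\theta y_j$, average first over $y_j$. Any other nonconstant term is a product of factors $\kappa\sin\omega x_i$, and we average first over one such $x_i$. As $\omega\ge\theta$ and $s_T>0$, we obtain $|\psi_T-1|\le2^de^{-\theta^2s_T^2/2}\le e^{-d}$. Thus $\KL[\mu_T^*\|\rho_1]\le e^{-d}$.
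\end{proof}

When $\lambda=0$, entropy dissipation, \eqref{eq:stam} and $\rho_0\le1$ give $\sigma^2\int_0^TI(\mu_t^*)\,dt=H(\rho_0)-H(\mu_T^*)\le Cd$. Even the zero function therefore approximates the score along this path with integrated squared error $O(d)$. A bound of order $d^q$ requires more than the hardness of that score.

\section{Lower bound for tractable flows}\label{sec:lower}

We first show that a flow of low cost lowers the Fisher information before it moves points far. We then turn such a flow into a collision finder. Neither step uses the cryptographic property (b) of $h$.

\subsection{Regularity of flows with low cost}

The following estimate starts from the entropy computation in \cite[Proposition 5.1]{JLZ}. It needs no bound on the initial entropy.

\begin{proposition}\label{prop:smooth}
Let $f$ and $\mu$ be admissible, let $J=\J(f,\mu)$, and suppose that $\int|z|^2\mu_T\le Rd$. For $0<\tau\le T$ put
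\[
M=\frac J{\sigma^2}+d+\frac d2\max\Big\{0,\log\frac R{\sigma^2\tau}\Big\}.
\]
Then there is $t\in(0,\tau]$ such that
\[
\int|Z_t(z)-z|^2\mu(z)\,dz\le12\sigma^2\tau M,\qquad I(\mu_t)\le\frac{3M}{\sigma^2\tau}.
\]
\end{proposition}

\begin{proof}
Write $I_t=I(\mu_t)$ and $\|u_t\|=\|u_t\|_{L^2(\mu_t)}$. The change of variables formula and an integration by parts give
\[
\frac d{dt}H(\mu_t)=\int f\cdot\nabla\mu_t=\int u_t\cdot\nabla\mu_t-\sigma^2I_t\le\frac{\|u_t\|^2}{2\sigma^2}-\frac{\sigma^2}2I_t .
\]
Let $\Phi(t)=\frac{\sigma^2}2\int_t^TI_s\,ds$. Integrating and using both sides of \eqref{eq:stam},
\[
\Phi(t)\le\frac J{\sigma^2}+H(\mu_t)-H(\mu_T)\le\frac J{\sigma^2}+\frac d2\log\frac{RI_t}d .
\]
The positive function $E(t)=\exp(-\frac2d(\Phi(t)-J/\sigma^2))$ therefore satisfies $E'=\sigma^2I_tE/d\ge\sigma^2/R$ almost everywhere. So $E(t)\ge\sigma^2t/R$, which means $\Phi(t)\le J/\sigma^2+\frac d2\log(R/(\sigma^2t))$. Integration by parts in time yields
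\begin{equation}\label{eq:weighted}
\frac{\sigma^2}2\int_0^\tau\sqrt t\,I_t\,dt\le\int_0^\tau\frac{\Phi(t)}{2\sqrt t}\,dt\le\sqrt\tau\,M ,
\end{equation}
where we used $\int_0^\tau\log(\tau/t)/(2\sqrt t)\,dt=2\sqrt\tau$. Since $\int_0^\tau\sqrt t\,dt=\frac23\tau^{3/2}$, some $t\in(0,\tau]$ has $I_t\le3M/(\sigma^2\tau)$.

By the Cauchy--Schwarz inequality and \eqref{eq:weighted}, $\sigma^2\int_0^\tau\sqrt{I_s}\,ds\le2\sigma\sqrt{\tau M}$. Also $\int_0^\tau\|u_s\|\,ds\le\sqrt{2\tau J}\le\sigma\sqrt{2\tau M}$. For every $t\le\tau$ it follows that
\[
\|Z_t-\mathrm{id}\|_{L^2(\mu)}\le\int_0^\tau\|f(\cdot,s)\|_{L^2(\mu_s)}\,ds\le(2+\sqrt2)\,\sigma\sqrt{\tau M},
\]
and $(2+\sqrt2)^2<12$.
\end{proof}

\subsection{From Fisher information to collisions}

A flow may deform the cells in any way. We therefore need an escape estimate that is independent of their shapes.

\begin{proposition}\label{prop:escape}
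Let $\nu$ be admissible, and let $Y\sim\nu$ and $\xi\sim\mathcal N(0,\varepsilon^2I)$ be independent. Put $\eta=\frac12\varepsilon\sqrt{I(\nu)}$. Then the law of $Y+\xi$ is within total variation distance $\eta$ of $\nu$. If $E_1,E_2,\dots$ are disjoint Borel subsets of $\{|w|\le3\sqrt d\}$ with $\nu(E_i)\le p$, then
\[
\Prob\big[Y\in E_i\text{ and }Y+\xi\in E_i\text{ for some }i\big]\le\eta+e^{-9/2}+p\Big(\frac{9e}{\varepsilon\sqrt d}\Big)^d .
\]
\end{proposition}

\begin{proof}
The first claim follows from
\begin{equation}\label{eq:shift}
\E\int\big(\nu(w)-\nu(w+\xi)\big)_+dw\le\frac12\,\E\int|\xi\cdot\nabla\nu|\le\frac\varepsilon2\int|\nabla\nu|\le\eta .
\end{equation}
Let $g_i=\sqrt\nu\,\mathbf 1_{E_i}$. We have $\nu(w)\le\sqrt{\nu(w)\nu(w+\xi)}+(\nu(w)-\nu(w+\xi))_+$. By \eqref{eq:shift} and Plancherel's theorem, the probability in question is at most
\[
\eta+\sum_i\E\int g_i(w)g_i(w+\xi)\,dw=\eta+\sum_i(2\pi)^{-d}\int|\hat g_i(\zeta)|^2e^{-\varepsilon^2|\zeta|^2/2}\,d\zeta .
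\]
Since $\sum_i\|g_i\|_2^2\le1$, the frequencies $|\zeta|>3/\varepsilon$ contribute at most $e^{-9/2}$. For the others we use $|\hat g_i|^2\le\|g_i\|_1^2\le p|E_i|$, where $|E_i|$ is the volume. A ball of radius $r$ has volume at most $(2\pi er^2/d)^{d/2}$. Applying this with $r=3\sqrt d$ and $r=3/\varepsilon$ bounds the remaining contribution by $p\,(9e/(\varepsilon\sqrt d))^d$.
\end{proof}

\begin{proposition}\label{prop:reduction}
Let $d$ be large, and let $\mu$ be a density with $\TV(\mu,\rho_0)\le1/20$. Let $Z$ be a diffeomorphism of $\R^d$ such that $\nu=Z_\#\mu$ is admissible and
\begin{equation}\label{eq:hyp}
\int|Z(z)-z|^2\mu(z)\,dz\le\frac1{(200d)^2},\qquad I(\nu)\le\frac d{(2500\,\ell)^2}.
\end{equation}
Suppose that circuits $\mathsf A,\mathsf B$ of size at most $S$ satisfy \eqref{eq:circuits} for $Z$, with $r=q+2$, on a set of $\rho_0$-measure at least $0.99$. Then there are a string $c$ and a circuit $\mathsf D$, of size polynomial in $S$ and $d$, such that $\mathsf D(k)\ne c$ and $h(k,\mathsf D(k))=h(k,c)$ for at least half of the keys $k$.
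\end{proposition}

\begin{proof}
\emph{Step 1: typical points.} Let $G'$ be the set of $z\in G$ that satisfy \eqref{eq:circuits} and
\[
|z|\le2\sqrt d,\qquad \mu(z)\le d\,\rho_0(z),\qquad |Z(z)-z|\le\frac1{20d}.
\]
All requirements but the last hold together outside a set of $\rho_0$-measure at most $0.01+o(1)$. This set has $\mu$-measure at most $0.06+o(1)$. By \eqref{eq:hyp}, the last requirement fails on a set of $\mu$-measure at most $0.01$. Thus $\mu(G')\ge0.92$.

Let $\mathcal E$ be the set of pairs $(z,w)$ such that $z$ and $z'=Z^{-1}(w)$ belong to $G'$, lie in different cells, and satisfy $|z-z'|<1/(8d)$. For such a pair, $|\mathsf B(w)-z'|\le d^{-q-2}<\ell/d$, so $\mathsf B(w)$ lies in the cell of $z'$. By Proposition \ref{prop:good}, the string read from $\mathsf B(w)$ then collides with $c(x)$ under the key $\sgn a$.

\emph{Step 2: adding noise produces such a pair.} Let $X\sim\mu$, and let $\xi\sim\mathcal N(0,\varepsilon^2I)$ be independent of $X$, with $\varepsilon=50\ell/\sqrt d$. Put $X'=Z^{-1}(Z(X)+\xi)$. By \eqref{eq:hyp}, $\eta\le0.01$ in Proposition \ref{prop:escape}. Hence $X'\in G'$ with probability at least $0.91$.

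Take for $E_i$ the images under $Z$ of the intersections of $G'$ with the cells. They lie in $\{|w|\le3\sqrt d\}$. Since $p_{\omega,\kappa}\le1$, a cell has $\rho_0$-measure at most $\ell^m$, and so $\nu(E_i)\le d\ell^m$. As $9e<25$, the probability that $X$ and $X'$ lie in $G'$ and in the same cell is at most
\[
0.01+e^{-9/2}+d\,\ell^{-n-N}2^{-d}\le0.022 .
\]
Here we used $(n+N)\log(1/\ell)=O(\sqrt d\log d)$.

If $X,X'\in G'$, then $|X-X'|\le1/(10d)+|\xi|$. Moreover $\E|\xi|^2=2500\ell^2=o(d^{-2})$, so $|\xi|<1/(40d)$ with probability $1-o(1)$. We conclude that
\[
\Prob\big[(X,Z(X)+\xi)\in\mathcal E\big]\ge1-0.08-0.09-0.022-o(1)\ge0.8 .
\]

\emph{Step 3: the circuit.} Drawing $X$ from $\rho_0$ instead of $\mu$ changes this probability by at most $0.05$. For $z\in G'$, the laws of $Z(z)+\xi$ and $\mathsf A(z)+\xi$ are within total variation distance $d^{-q-2}/\varepsilon=o(1)$. Therefore
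\begin{equation}\label{eq:success}
\Prob\big[(X,\mathsf A(X)+\xi)\in\mathcal E\big]\ge0.7\qquad\text{for }X\sim\rho_0 .
\end{equation}
Now draw independently a uniform key $k$, absolute values $\bar a_j$ of standard normal variables, $x_i\sim p_{\omega,\kappa}$, and $y_j^{\pm}\sim p_{\theta,\pm1/2}$. Form $X^\circ=(a,x,y)$ with $a_j=k_j\bar a_j$, and with $y_j$ equal to $y_j^+$ or $y_j^-$ according to the $j$th sign of $h(k,c(x))$. The density of $X^\circ$ equals $\rho_0$ wherever $\chi=1$, and in particular on $G'$. So \eqref{eq:success} holds for $X^\circ$.

By averaging, we can fix $\bar a,x,y^\pm,\xi$ so that the event in \eqref{eq:success} holds for at least half of the keys. Then $c=c(x)$ is fixed. Each coordinate of $X^\circ$ takes one of at most two fixed values, selected by a bit of $k$ or of $h(k,c)$. We build into $\mathsf D$ the digits of these values that $\mathsf A$ reads. Since $\mathsf A(X^\circ)$ has at most $S$ digits, the digits of $\mathsf A(X^\circ)+\xi$ that $\mathsf B$ reads can be computed exactly from $O(S)$ digits of each coordinate of $\xi$. We build these in as well. The circuit $\mathsf D$ returns the string read from $\mathsf B(\mathsf A(X^\circ)+\xi)$, and Step 1 completes the proof.
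\end{proof}

\subsection{The optimal cost of tractable flows}

We can now state the main result. Its last part concerns the drift that \cite[Algorithm 2]{JLZ} aims to recover. That algorithm runs the trained flow backward from $\rho_1$ and learns the score of the resulting marginals. Its target is thus the control \eqref{eq:J} with initial density $\tilde\rho_0=(Z_T^{-1})_\#\rho_1$.

\begin{theorem}\label{thm:main}
Assume that one-way functions secure against polynomial-size circuits exist. Fix $\sigma,T,\beta>0$ and $q>1$. Let $\rho_0$ be given by \eqref{eq:data} and let $\rho_1=\mathcal N(0,\beta I)$.
\begin{itemize}
\item[(i)] For large $d$, $V\le Cd$. If $\beta=1+2\sigma^2T$, then $V\le Cd^{-2}$.
\item[(ii)] There is a tractable $f$ such that, for large $d$, $(Z_T)_\#\rho_0=\rho_1$ and $F_\alpha(f)\le Cd^q$ for all $\alpha\ge0$.
\item[(iii)] For every tractable $f$ and all sufficiently large $d$,
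\[
F_\alpha(f)\ge\J(f,\rho_0)\ge10^{-8}\sigma^2d^q\qquad\text{for all }\alpha\ge0 .
\]
\item[(iv)] For every tractable $f$ and all sufficiently large $d$ at which $\KL[(Z_T)_\#\rho_0\|\rho_1]\le1/200$, one also has $\J(f,\tilde\rho_0)\ge10^{-8}\sigma^2d^q$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) is contained in Proposition \ref{prop:bridge}. Part (ii) follows from Propositions \ref{prop:rescale} and \ref{prop:generate}, since $L\sqrt{\mathcal I}\le Cd^q$.

Take $\mu=\rho_0$ for (iii) and $\mu=\tilde\rho_0$ for (iv). In the second case $\KL[\rho_0\|\tilde\rho_0]=\KL[(Z_T)_\#\rho_0\|\rho_1]$. By Pinsker's inequality, $\TV(\mu,\rho_0)\le1/20$ in both cases. Suppose that $J=\J(f,\mu)<c_0\sigma^2d^q$ for infinitely many of the dimensions in question, where $c_0=10^{-8}$.

We first bound the terminal second moment. In case (iv) it equals $\beta d$. In case (iii),
\[
\frac d{dt}\int|z|^2\mu_t=2\int z\cdot u_t\,\mu_t+2\sigma^2d\le\int|z|^2\mu_t+\|u_t\|^2_{L^2(\mu_t)}+2\sigma^2d ,
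\]
so it is at most $e^T(d+2J+2\sigma^2Td)$. In both cases Proposition \ref{prop:smooth} applies with $R\le Cd^q$.

Choose $\tau=\sigma^{-2}d^{-q-2}$. Since $q>1$, we have $M\le c_0d^q+Cd\log d\le2c_0d^q$ for large $d$. We obtain a time $t$ at which
\[
\int|Z_t(z)-z|^2\mu(z)\,dz\le\frac{24c_0}{d^2},\qquad I(\mu_t)\le6c_0d^{2q+2}\le\frac{6c_0d}{\ell^2}.
\]
As $24c_0\le200^{-2}$ and $6c_0\le2500^{-2}$, the map $Z_t$ satisfies \eqref{eq:hyp}. By tractability and Proposition \ref{prop:reduction}, circuits of size polynomial in $d$, hence in $n$, find a collision with a fixed string for half of the keys. This happens for infinitely many $n$, which contradicts Proposition \ref{prop:hash}(b).
\end{proof}

In particular, under the same assumption, the leading term $\sigma^2L\sqrt{\mathcal I}$ of the general bound \eqref{eq:naive} cannot be improved by more than a constant factor. After a change of the unit of length, the case $\beta=1+2\sigma^2T$ becomes the standard normal target with any noise level satisfying $2\sigma^2T<1$.

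Lastly, augmenting the state \cite{dupont} by a fixed factor does not remove the obstruction. Replace $\rho_0$ by $\rho_0\otimes\gamma$ on $\R^{Kd}$, with $K$ a fixed integer, and suppose that $q'=(q+\frac12)/K-\frac12>1$. Apply Propositions \ref{prop:smooth} and \ref{prop:escape} in dimension $Kd$, with $\tau=\sigma^{-2}d^{-q'-2}$ and $\varepsilon=50\ell^{1/K}/\sqrt{Kd}$. Use the radius $2\sqrt{Kd}$ in $G'$ and the threshold $Kd/(2500\ell^{1/K})^2$ for $I(\nu)$ in \eqref{eq:hyp}. The rest of the proof is unchanged, and gives (iii) with $q'$ in place of $q$.

\section{Conclusion and discussion}\label{sec:dis}

Assuming one-way functions, we have constructed data that an efficient CNF fits exactly, whose Schr\"odinger bridge to a suitable normal target has vanishing cost, and for which the best cost of an efficient CNF has order $d^q$. Hence the convergence theorem of \cite{JLZ} has no worst-case counterpart for flows of polynomial complexity, even if a fixed polynomial error is allowed. The obstruction is computational. The field $f^*$ of Proposition \ref{prop:bridge} has polynomially bounded derivatives and low cost, and the corresponding SDE, which has linear or zero drift, is easy to simulate.

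The result has three limits. First, it is asymptotic and concerns specially constructed data, so it says nothing against the low-dimensional experiments of \cite{JLZ}. Second, the flow in part (ii) is tractable, but we do not claim that it is a network of fixed depth. Third, the training loss implemented in \cite{JLZ} initializes the score equation with $\nabla\log\rho_1$ at time $T$, which gives the true score only when the flow reaches $\rho_1$ exactly. We bound the functional that is analyzed there and the cost of the recovered drift along its own marginals. We do not bound the value of this surrogate loss. We also do not know whether one-way functions are necessary for the gap, or which natural conditions on the data rule it out.

\appendix
\section{Missing proofs}\label{app}

\begin{proof}[Proof of Proposition \ref{prop:networks}]
Analytic ODEs are known to be solvable in polynomial time under suitable growth bounds \cite{BGP}. We give a collocation argument with the uniformity that we need. All norms are maximum norms. By Cauchy's estimate, $f$ is $S^2$-Lipschitz on the real box. If $|z_0|\le R+1$, the trajectory $z$ through $(z_0,t_0)$ is holomorphic on $|t-t_0|<S^{-2}$, with $|\dot z|\le S$ there.

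Take a step of length $\Delta t\le1/(4pS^2)$, and let $\Pi$ be polynomial interpolation at $p$ Chebyshev nodes of this step. Its operator norm is at most $2p$. Cauchy's estimate and the interpolation remainder give $|\dot z-\Pi\dot z|\le S3^{-p}$. The map
\[
\zeta\longmapsto z_0+\int_{t_0}^{\,\cdot}\Pi\big[f(\zeta(\cdot),\cdot)\big](s)\,ds
\]
sends the set of continuous curves within distance one of $z_0$ into itself, is a $\frac12$-contraction there, and moves $z$ by at most $3^{-p}$. Thus $p$ iterations from the constant curve, carried out with polynomially many digits, approximate $z$ within $2^{2-p}$.

There are $O(pS^2)$ steps, and each error, including the rounding of the input, is amplified by at most $e^{S^2T}$. Taking for $p$ a large enough polynomial in $d$ gives Euclidean error at most $d^{-r}$ and keeps the computed trajectory within distance one of the exact one. The same procedure works backward in time.
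\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hash}]
Rompel's theorem \cite{rompel} (see \cite{KK} for a complete proof), together with the composition lemma of \cite{NY}, gives the following. If one-way functions exist, there are an integer $K$ and polynomial-time maps
\[
g_s:\{0,1\}^{s^K}\times\{0,1\}^{2s}\to\{0,1\}^s
\]
such that, for any input fixed before the key is drawn, polynomial-size circuits given the key find a different input with the same value with probability decaying faster than every power of $s$.

We shorten the key relative to the input by the tree construction of \cite{NY,BR}. Let $s=\lfloor n^{1/(K+1)}\rfloor$. Pad the input to $2^j$ blocks of $s$ bits, with $j=O(\log n)$, and compress pairs of blocks along a binary tree, using one independent key for each level. This needs $js^K\le n$ key bits.

If two different inputs have the same root value, then at some node their inputs differ and their outputs agree. Suppose that (b) fails for the root value. Then, for infinitely many $n$, this occurs at one fixed node with inverse polynomial probability. Fix the keys of all other levels so as to preserve this probability. The input that $c_n$ produces at the node is now fixed, and we obtain a circuit that contradicts the property of $g_s$.

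Finally, apply to the root value a linear map $\mathbb F_2^s\to\mathbb F_2^{n^2}$ that sends each nonzero vector to a vector of weight at least $n^2/4$, and write bits as signs. Such a map exists, because by Hoeffding's inequality a random one fails with probability at most $2^ne^{-n^2/8}<1$. This gives (a). The map is injective, so (b) is preserved.
\end{proof}

\end{document}
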